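# An Optimal Algorithm for Debiasing Trained Models When the Groups Are Not Known in Advance

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a post-processing algorithm that debiases a trained model without being told which groups to protect. It learns from complaints: anyone may exhibit a group on which the deployed classifier has bias above $\epsilon$, or a classifier that is fair to the groups named so far and more accurate by $\epsilon$. With no assumption on the groups, the rival classifiers or the distribution, we prove that the optimal number of complaints is $\Theta(\epsilon^{-3}+\Delta\epsilon^{-4})$ for statistical parity and $\Theta(\epsilon^{-3}+\Delta\epsilon^{-4}\log(1/\epsilon))$ for equalized odds, where $\Delta$ is the excess squared loss of the model. Better models are therefore cheaper to debias, down to a cubic floor. Randomization is essential: deterministic classifiers can draw complaints forever.

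## 1 Introduction

**Background.** Trained models help decide who receives a loan, a treatment or an interview, and many are too expensive to retrain when they turn out to be biased. Alabdulmohsin and Lucic (2021) showed that a randomized thresholding rule, the Randomized Threshold Optimizer (RTO), restores statistical parity at nearly the best possible accuracy. Their guarantee has two premises: the groups are listed beforehand, and the model's score is close to the Bayes regressor. They also prove that no nontrivial deterministic classifier is unbiased within every subgroup when the features predict the sensitive attribute, and they infer that the groups must be known in advance. Finally, they observe experimentally that debiasing works better for models trained at scale.

In practice, the affected groups are often discovered after deployment, one at a time. Each discovery calls for a repair, and each repair may harm a group that nobody has yet considered. A constant classifier would end this process, but at a needless loss of accuracy. We ask whether the process can be made to end without such a loss, how long it must take, and how its length depends on the trained model.

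Let $(\mathbf x,\mathbf y)$ be a random pair in $\mathcal X\times\{0,1\}$. A classifier $h:\mathcal X\to[0,1]$ gives the probability of predicting $1$, and $\mathrm{err}(h)$ is its error rate. A *test* is a measurable function $z:\mathcal X\times\{0,1\}\to[-1,1]$, and the bias of $h$ on it is $\mathbb E[h(\mathbf x)z(\mathbf x,\mathbf y)]$. Following Kearns et al. (2018), a group $G\subseteq\mathcal X$ gives the tests

$$\pm\big(1_G(x)-p(G)\big)\quad\text{(statistical parity)},$$
$$\pm\big(1_G(x)-p(G\mid \mathbf y=a)\big)\,\mathbb I\{y=a\},\quad a\in\{0,1\}\quad\text{(equalized odds)}.$$

A test is *label-free* if it does not depend on $y$.

**Definition 1 (Debiasing from complaints).** Fix $\alpha\ge0$ and $\epsilon\in(0,1)$. A learner is given a score $f:\mathcal X\to[-1,1]$ and deploys a classifier $h$. An auditor, who sees $h$ and knows the distribution, may submit either of the following.

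- A *bias complaint* is a test on which $h$ has bias greater than $\alpha+\epsilon$. The test joins the *record*.
- An *accuracy complaint* is a rival classifier $r$ that has bias at most $\alpha$ on every test in the record and satisfies $\mathrm{err}(r)<\mathrm{err}(h)-\epsilon$.

After each complaint the learner deploys a new classifier. Its cost is the total number of complaints.

A classifier that draws no complaint is nearly fair to every group the auditor can find, and nearly as accurate as every fair classifier the auditor can find.

Our main result determines the optimal cost up to constant factors. Let $\eta(x)=p(\mathbf y=1\mid\mathbf x=x)$ and $\Delta=\mathbb E(2\eta(\mathbf x)-1-f(\mathbf x))^2$. For $\alpha=0$ and $\Delta\le1$, the minimax numbers of complaints are as follows.

| Setting | Complaints |
|---|---|
| Statistical parity | $\Theta(\epsilon^{-3}+\Delta\,\epsilon^{-4})$ |
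| Equalized odds | $\Theta(\epsilon^{-3}+\Delta\,\epsilon^{-4}\log(1/\epsilon))$ |
| Statistical parity, deterministic classifiers | Infinite, even when $\Delta=0$ |

One algorithm attains both upper bounds, for every $\alpha\ge0$. It runs in polynomial time, draws only unlabeled data, and never retrains the model. It needs neither of the two premises above, and the groups may come from a family of infinite VC dimension. The lower bounds hold against every learner with a finite budget of labeled examples, however large.

**Remark.** Our results concern these technical measures of bias, which weight a group by its size. As with RTO, membership in a named group must be available at decision time, and submitted rivals must be available for evaluation. The bounds are worst-case, their constants are not optimized, and we report no experiments.

## 2 Related Work

Most methods for fair classification fix the groups at the outset. This includes in-processing by reduction (Agarwal et al., 2018) and post-processing (Hardt et al., 2016; Alabdulmohsin and Lucic, 2021; Xian et al., 2023). Kearns et al. (2018) allow exponentially many groups, but require oracles for a fixed group class and a fixed hypothesis class, both of bounded VC dimension. Globus-Harris et al. (2023) and Hu et al. (2023) replace Bayes consistency by multicalibration with respect to prescribed classes. Their idea of solving the constrained problem under an imperfect but corrected score underlies our treatment of $\Delta>0$.

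Other methods protect unnamed groups by changing the criterion or adding structure. Hashimoto et al. (2018) bound the loss of every large group, Krishnaswamy et al. (2021) give best-effort accuracy guarantees, and Liu et al. (2023) rely on homophily in a social network.

The closest model to ours is the bias bounty of Globus-Harris et al. (2022). There, a complaint exhibits a group and a model that is more accurate on it, and at most $1/\epsilon$ complaints can succeed. Multiaccuracy boosting similarly ends after $O(\Delta/\epsilon^2)$ updates (Hébert-Johnson et al., 2018; Kim et al., 2019), and we use its update to correct the score. In both settings the Bayes predictor satisfies every auditor. Under parity constraints the target moves as groups are named, and the two kinds of complaints pull in opposite directions.

Auditor feedback has also been studied for individual fairness (Gillen et al., 2018; Bechavod et al., 2020). Online optimization with adversarial constraints admits $\tilde O(\sqrt T)$ regret and violation (Sinha and Vaze, 2024). That regret is measured against a point satisfying all past and future constraints, and good rounds can cancel bad ones, so it does not bound the number of complaints. For calibration-type guarantees, determinism costs little or no extra data in some problems (Noarov and Roth, 2026) and a polynomial factor in others (Lu et al., 2026). In our model its cost is unbounded.

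Our algorithm uses dual averaging (Nesterov, 2009) within a level method (Lemaréchal et al., 1995). Our lower bound uses a resisting oracle (Nemirovski and Yudin, 1983) and the correlation of a majority with its votes, which is familiar from boosting. To our knowledge, Definition 1, the amortized bound on the number of levels, and the matching lower bounds are new.

## 3 Optimal Algorithm for Unknown Groups

**Notation.** We write $g=2\eta-1$, $\langle a,b\rangle=\mathbb E[a(\mathbf x)b(\mathbf x)]$ and $\|a\|^2=\langle a,a\rangle$. Thus $\Delta=\|f-g\|^2$ and $\mathrm{err}(h)=\mathbb E[\mathbf y]-\langle h,g\rangle$. For a score $q:\mathcal X\to[-1,1]$ and a test $z$, let

$$z^q(x)=\tfrac{1+q(x)}2z(x,1)+\tfrac{1-q(x)}2z(x,0),\qquad z'(x)=\tfrac12\big(z(x,1)-z(x,0)\big).$$

Both functions take values in $[-1,1]$. The bias of $h$ on $z$ is $\langle h,z^g\rangle$, and

$$z^g-z^q=(g-q)\,z'.\tag{1}$$

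**Algorithm.** We first show that the learner has to randomize. The distribution in the next example has no atoms, and a deterministic classifier is optimal for every finite record.

**Example 1 (Deterministic learners never finish).** Consider statistical parity with $\alpha=0$ and $\epsilon\le1/50$. Let $\mathbf x$ be uniform on $[0,1]$. Let $f=g$ equal $0$ on $G_0=[0,\frac12)$, $1$ on $[\frac12,\frac34)$, and $-1$ elsewhere.

The auditor names only subsets of $G_0$. Its rival predicts $\mathbb I\{g>0\}$ outside $G_0$, and accepts half of each cell into which the named groups divide $G_0$. This rival is exactly fair and has the Bayes error $1/4$.

Suppose a $\{0,1\}$-valued $h$ is deployed. Put $G=\{x\in G_0:h(x)=1\}$, $a=p(G)$ and $b=\mathbb E[h]-a$. If the rival is not a valid complaint, then $|b-\frac14|\le\epsilon$. If $G_0$ gives no valid complaint, then $|a-b|\le2\epsilon$. When both hold,

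$$\mathrm{Cov}(h,1_G)=a(1-a-b)\ge(\tfrac14-3\epsilon)(\tfrac12-4\epsilon)>\epsilon.$$

So some complaint is always available.

Quadratic regularization, as used in RTO, removes this obstacle. Suppose $f=g$, and deploy the minimizer of $\epsilon\|h\|^2-\langle h,f\rangle$ among classifiers that satisfy the record. No rival is better by more than $\epsilon$. A bias complaint moves the minimizer by at least $\epsilon$ in norm, so by strong convexity it raises the minimum by at least $\epsilon^3$. The minimum lies in $[-1,0]$, which allows at most $\epsilon^{-3}$ complaints.

When $f\ne g$, some complaints expose errors in the score, and up to order $\Delta/\epsilon^2$ corrections may be needed. Restarting the argument after each correction gives a bound of order $\epsilon^{-3}+\Delta\epsilon^{-5}$. For equalized odds this loss is not easy to avoid: a correction changes the constraints themselves, and a small change in the constraints can move the optimal value by a constant. Our analysis shows that the learner's tolerance for bias offsets such jumps.

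---

**Algorithm 1: Debiasing from complaints.**

**Input:** $f$, $\alpha$, $\epsilon$. Set $\delta=\epsilon/11$, $n=\lceil1/(4\delta^2)\rceil$, working score $q=f$, and record $\mathcal Z=\emptyset$. We write $\mathrm{est}$ for an estimate from unlabeled data.

A *run* starts from $w=0$, maintains $h=\mathrm{clip}_{[0,1]}(\frac12+w)$, and makes at most $n$ steps. A *step along* $\phi$ sets $w\leftarrow w+\delta\phi$. A *correction along* $\phi$ sets $q\leftarrow\mathrm{clip}_{[-1,1]}(q+\delta\phi)$ and ends the current phase.

Repeat the following phase.

1. **Choose a level.** For $v=1,1-\delta,1-2\delta,\dots$, make a run with these rules.
   - If $\mathrm{est}\langle h,q\rangle<v-2\delta$, step along $q$.
   - Otherwise, if $\mathrm{est}\langle h,z^q\rangle>\alpha+5\delta$ for some $z\in\mathcal Z$, step along $-z^q$.

   Keep the first $v$ whose run halts before $n$ steps because neither rule applies.

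2. **Deploy.** Start a new run. Until it has made $n$ steps, step along $q$ if $\mathrm{est}\langle h,q\rangle<v-6\delta$, and otherwise deploy $h$ and wait.
   - On a bias complaint $z$, add $z$ to $\mathcal Z$. If $\mathrm{est}\langle h,z^q\rangle>\alpha+9\delta$, step along $-z^q$. Otherwise correct along $hz'$.
   - On an accuracy complaint $r$, correct along $-rz'$ if $\mathrm{est}\langle r,z^q\rangle>\alpha+2\delta$ for some $z\in\mathcal Z$. Otherwise correct along $r-h$.

---

Every deployed classifier has the ramp shape of RTO: it clips a multiple of the score, shifted by offsets for the named groups. The run itself sets the width of the ramp. The algorithm does not need to know $\Delta$.

## 4 Theoretical Analysis

We begin with the upper bound.

**Theorem 1 (Upper bound).** *Suppose every estimate in Algorithm 1 is within $\delta$ of its true value, and let $M=\Delta/\delta^2$. For every distribution and every auditor, there are at most $M$ accuracy complaints, and the total number of complaints is at most*

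$$n\Big(1+\frac2\delta+M\big(1+2\lceil\log_2(1/\delta)\rceil\big)\Big)=O\Big(\frac1{\epsilon^3}+\frac{\Delta}{\epsilon^4}\log\frac2\epsilon\Big).$$

*If all tests are label-free, the total is at most*

$$n\Big(1+\frac1\delta+2M\Big)=O\Big(\frac1{\epsilon^3}+\frac\Delta{\epsilon^4}\Big).$$

*In that case, every deployed $h$ also satisfies $\mathrm{err}(h)\le\mathrm{err}(h^\star)+\epsilon+\sqrt\Delta$ for every classifier $h^\star$ with bias at most $\alpha$ on the current record.*

*Proof.* See Appendix A. Each phase receives at most $n$ complaints. It ends either with a correction or with a drop in the best fair value under $q$. Concavity shows that after a drop of size $\Lambda$, later corrections restore at most $\Lambda$ each on average. We then count the drops separately at each dyadic scale. ∎

The next theorem shows that every term in these bounds is necessary, including the logarithm.

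**Theorem 2 (Lower bound).** *There are constants $c_0,\epsilon_0>0$ with the following property. Let $\alpha=0$, $\epsilon\le\epsilon_0$, $\Delta\in[0,1]$ and $N<\infty$. Consider any randomized learner that knows the marginal distribution of $\mathbf x$ and draws at most $N$ labeled examples. For each criterion below, there are a distribution, a score with $\|f-g\|^2\le\Delta$, and an auditor such that, with probability at least $1/2$, the number of complaints is at least*

$$c_0\Big(\frac1{\epsilon^3}+\frac\Delta{\epsilon^4}\Big)\ \text{ for statistical parity},\qquad c_0\Big(\frac1{\epsilon^3}+\frac\Delta{\epsilon^4}\log\frac1\epsilon\Big)\ \text{ for equalized odds}.$$

*Proof.* See Appendix B. The auditor works in stages. In each stage, any classifier that escapes the other complaints is biased along a certain function, and the auditor names fresh noisy copies of that function. A rival can cancel the bias on $\Omega(\epsilon^{-2})$ copies at no cost in accuracy, so the stage lasts that long. We construct $\Omega(1/\epsilon)$ stages from a perfect score and $\Omega(\Delta/\epsilon^2)$ from signal that the score misses. Under equalized odds, each piece of missed signal supports $\Omega(\log(1/\epsilon))$ stages. ∎

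**Samples and Running Time.** The estimates required by Theorem 1 can be obtained efficiently, although the groups are chosen adaptively.

**Proposition 1.** *With probability at least $1-\beta$, all estimates are within $\delta$ if each uses $O(\epsilon^{-2}\log(2/(\epsilon\beta)))$ fresh unlabeled instances. The total running time is polynomial in $1/\epsilon$ and $\log(1/\beta)$, counting an evaluation of $f$, a test or a rival as one operation.*

Appendix C gives the proof, and Appendix D covers other criteria and the checking of complaints.

## 5 Consequences

**Impact of Scale.** For statistical parity, the minimax cost falls in proportion to the excess squared loss of the model until $\Delta$ reaches order $\epsilon$. A good model thus saves a factor of $1/\epsilon$ over an uninformative one. Beyond that point, improving the model saves only a constant factor. This gives a precise, worst-case sense in which better-trained models are easier to debias.

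**Comparison with In-processing.** Suppose the auditor searches a group family $\mathcal G$ and a hypothesis class $\mathcal H$ exhaustively. The final classifier then has bias at most $\alpha+\epsilon$ on all of $\mathcal G$. Its error is at most $\epsilon$ above that of every member of $\mathcal H$ with bias at most $\alpha$ on $\mathcal G$. This holds however poor the original score is, and the learner is told neither $\mathcal G$ nor $\mathcal H$.

**Changed Decisions.** Give each individual $x$ one uniform random number, and accept whenever it is below $h(x)$. The probability $h(x)$ moves by at most $\delta$ per step and at most $1$ between phases. For every individual, the expected number of reversed decisions is therefore $O(\epsilon)$ times the bound in Theorem 1.

## 6 Conclusion

Groups need not be known in advance, provided the classifier may randomize. This is consistent with the impossibility result of Alabdulmohsin and Lucic (2021): protecting more groups can force the accuracy down, but it forces down the best fair rival as well. The cost of learning the groups late is a bounded number of repairs. We have determined that number up to constant factors for statistical parity and equalized odds, including its dependence on the quality of the trained model. We have not determined the optimal amount of unlabeled data, or matching lower bounds for $\alpha>0$.

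## A Proof of Theorem 1

### A.1 Runs and Levels

The first lemma is the standard regret bound for dual averaging.

**Lemma 1.** *Suppose a run makes $n$ steps along functions $\phi_1,\dots,\phi_n$ with values in $[-1,1]$, and let $h_i$ be its classifier before step $i$. Then no classifier $h^\star$ satisfies $\langle h^\star-h_i,\phi_i\rangle>\delta$ for all $i$.*

*Proof.* Let $\xi(w)=\max_{a\in[0,1]}\{aw-\frac12(a-\frac12)^2\}$. Then $\xi(0)=0$, and $\xi'(w)=\mathrm{clip}_{[0,1]}(\frac12+w)$ is $1$-Lipschitz. Hence, pointwise,

$$\delta h^\star\sum_i\phi_i-\frac18\le\xi\Big(\delta\sum_i\phi_i\Big)\le\delta\sum_ih_i\phi_i+\frac{n\delta^2}2.$$

If such an $h^\star$ existed, taking expectations would give $n\delta^2/2<1/8$, contrary to the choice of $n$. ∎

For the current $q$ and $\mathcal Z$, and for $s\ge0$, define

$$V(s)=\max\{\langle h,q\rangle:\ 0\le h\le1,\ \ \langle h,z^q\rangle\le\alpha+s\text{ for all }z\in\mathcal Z\}.$$

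The maximum exists by weak compactness. It lies in $[0,1]$ because $h=0$ is feasible. The function $V$ is nondecreasing, and mixing classifiers shows that it is concave. Adding tests can only decrease it.

Let $V_{\rm start}$ denote $V$ at the start of a phase. The chosen level satisfies

$$V_{\rm start}(3\delta)-\delta<v\le V_{\rm start}(6\delta)+3\delta.\tag{2}$$

To see the first inequality, consider any trial level at most $V_{\rm start}(3\delta)$, and let $h^\star$ attain that maximum. Each step of the trial run has $\langle h^\star-h,\phi\rangle>\delta$, so the run halts early by Lemma 1. This also shows that the search ends. For the second inequality, the classifier at which the run halts has $\langle h,q\rangle\ge v-3\delta$ and $\langle h,z^q\rangle\le\alpha+6\delta$ for all $z\in\mathcal Z$.

By (2), every classifier deployed in the phase satisfies

$$\langle h,q\rangle\ge v-7\delta>V_{\rm start}(3\delta)-8\delta.\tag{3}$$

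### A.2 Counting Corrections

Every correction is along a function with $|\phi|\le1$ and $\langle\phi,g-q\rangle>\delta$. We check the three cases using (1) and $\epsilon=11\delta$.

- If $\phi=hz'$, then $\langle h,z^g\rangle>\alpha+11\delta$ and $\langle h,z^q\rangle\le\alpha+10\delta$.
- If $\phi=-rz'$, then $\langle r,z^q\rangle>\alpha+\delta$ and $\langle r,z^g\rangle\le\alpha$.
- If $\phi=r-h$, then $\langle r,z^q\rangle\le\alpha+3\delta$ for all $z\in\mathcal Z$. So $\langle r-h,q\rangle<8\delta$ by (3), whereas $\langle r-h,g\rangle>11\delta$.

Clipping does not increase the distance to $g$. Each correction therefore lowers $\|q-g\|^2$ by at least $2\delta^2-\delta^2=\delta^2$. It follows that there are at most $M$ corrections, and hence at most $M$ accuracy complaints.

We also have $\|q-g\|\le\sqrt\Delta$ throughout. If the tests are label-free and $h^\star$ satisfies the record, then $\langle h^\star,q\rangle\le V_{\rm start}(3\delta)$. By (3), $\langle h^\star-h,g\rangle\le8\delta+\sqrt\Delta$. This proves the last claim of the theorem.

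### A.3 Counting Phases

Call a phase *exhausted* if its deployment run makes $n$ steps. The score $q$ does not change during such a phase. Let $V_{\rm end}$ denote $V$ at its end, and define its *drop* as

$$\Lambda=V_{\rm start}(6\delta)-V_{\rm end}(6\delta).$$

**Lemma 2.** *An exhausted phase has $\Lambda>\delta$. At any later time, after $k$ further corrections,*

$$V(6\delta)\le V_{\rm end}(6\delta)+k\Lambda.$$

*If all tests are label-free, then $k\Lambda$ can be replaced by $k\delta$.*

*Proof.* Suppose $V_{\rm end}(7\delta)\ge v-4\delta$, and let $h^\star$ attain this maximum. A step along $q$ in the deployment run has $\langle h,q\rangle<v-5\delta$. A step along $-z^q$ has $\langle h,z^q\rangle>\alpha+8\delta$. So every step has $\langle h^\star-h,\phi\rangle>\delta$, contradicting Lemma 1. Together with (2), this gives

$$V_{\rm end}(7\delta)<V_{\rm start}(6\delta)-\delta,\qquad\text{that is,}\qquad V_{\rm end}(7\delta)-V_{\rm end}(6\delta)+\delta<\Lambda.\tag{4}$$

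In particular, $\Lambda>\delta$.

The next $k$ corrections change $q$ and each $z^q$ by at most $k\delta$ pointwise, and the record only grows. A classifier that attains the later value $V(6\delta)$ is therefore feasible for $V_{\rm end}((6+k)\delta)$. By concavity and (4),

$$\begin{aligned}V(6\delta)&\le V_{\rm end}((6+k)\delta)+k\delta\\&\le V_{\rm end}(6\delta)+k\big(V_{\rm end}(7\delta)-V_{\rm end}(6\delta)+\delta\big)\le V_{\rm end}(6\delta)+k\Lambda.\end{aligned}$$

For label-free tests, $z^q$ does not depend on $q$. The same classifier is then feasible for $V_{\rm end}(6\delta)$, and only the objective changes. ∎

For label-free tests, telescope $V(6\delta)\in[0,1]$ over the exhausted phases. Their drops sum to at most $1+M\delta$, so there are at most $1/\delta+M$ of them.

For general tests, fix an integer $i$ with $0\le i<\lceil\log_2(1/\delta)\rceil$. Consider only the exhausted phases with $\Lambda\in(2^i\delta,2^{i+1}\delta]$. From the end of one such phase to the start of the next, Lemma 2 bounds the net rise of $V(6\delta)$ by $2^{i+1}\delta$ per intervening correction. Their drops therefore sum to at most $1+2^{i+1}\delta M$, and there are at most $1/(2^i\delta)+2M$ of them. Summing over $i$ gives at most $2/\delta+2M\lceil\log_2(1/\delta)\rceil$ exhausted phases.

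At most $M$ other phases end in a correction, and at most one is unfinished. Each complaint causes a step or ends the phase, so a phase receives at most $n$ complaints. This proves Theorem 1. ∎

## B Proof of Theorem 2

### B.1 The Distribution

Let $e=10\epsilon$ and $\tau=1/\lfloor1/(200e)\rfloor$. For small $\epsilon$ we have $200e\le\tau\le400e$. Let $m\ge0$ be an integer with $m\tau^2\le\Delta/2$, and let $D$ be a large integer.

An instance has the following independent coordinates:

- a uniform position $t\in[0,1]$;
- a uniform sign $s$;
- uniform signs $\zeta_{j,i}$ for $j\le m$ and $i\le D$;
- uniform numbers $u_1,u_2,\dots\in[0,1)$.

The position divides $\mathcal X$ into a region $O$ of mass $1/2$ and regions $Q,R,A$ of mass $1/6$ each. All subregions below are also determined by $t$.

Fix secret indices $I_1,\dots,I_m\in\{1,\dots,D\}$ and put $w_j=\zeta_{j,I_j}$. Define a random walk stopped at $\pm1$ by

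$$S_0=0,\qquad d_j=\tau w_j\,\mathbb I\{|S_{j-1}|<1\},\qquad S_j=S_{j-1}+d_j.$$

Since $\mathbb ES_j^2\le j\tau^2\le1/2$, we have $\tau/2\le\mathbb E|d_j|\le\tau$. Set

$$g_j=s\,(1_{Q\cup R}+S_j1_A),\qquad g=g_m,\qquad f=g_0.$$

Then $\|f-g\|^2\le\Delta$.

In this appendix we represent a classifier $h$ by $H=2h-1$. A rival $H'$ is more accurate by more than $\epsilon$ exactly when $\langle H'-H,g\rangle>2\epsilon$. Define

$$B_j(H,\psi)=\begin{cases}|\langle H,\psi\rangle|&\text{for statistical parity},\\ \max\{|\langle H,\psi\rangle|,\ |\langle H,\psi g_j\rangle|\}&\text{for equalized odds}.\end{cases}$$

Call $\psi$ *balanced* if $\mathbb E\psi=0$ and, in the case of equalized odds, also $\mathbb E[\psi g]=0$. If the sign function $\sigma=2\cdot1_G-1$ of a group is balanced, then the biases of $h$ on the tests of $G$ are

$$\pm\tfrac14\langle H,\sigma\rangle\ \text{ (statistical parity)},\qquad \pm\tfrac18\big(\langle H,\sigma\rangle\pm\langle H,\sigma g\rangle\big)\ \text{ (equalized odds)}.\tag{5}$$

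A function has *depth $j$* if it takes values in $[-1,1]$ and depends only on $(t,s,w_1,\dots,w_j)$. The difference $g-g_j$ is orthogonal to every such function.

The $i$-th *copy* of such a function $\psi$ is the group $\{u_i<(1+\psi)/2\}$. Its sign function $\sigma_i$ has mean $\psi$ given all coordinates other than $u_i$, so it is balanced whenever $\psi$ is. The functions $\sigma_i-\psi$ are bounded and pairwise orthogonal. Bessel's inequality, applied to $H$ and to $Hg_j$, gives

$$B_j(H,\sigma_i)\to B_j(H,\psi)\quad\text{as }i\to\infty,\text{ for every }H.\tag{6}$$

### B.2 From Stages to Complaints

A *schedule* is a sequence of stages $(j,\Psi,\phi,r)$ with nondecreasing $j$. Here $\Psi$ is a finite set of balanced functions of depth $j$, $\phi$ is a balanced function of depth $j$, and $r$ has depth $j$. These functions involve the secret indices only through $w_1,\dots,w_j$. We require three conditions.

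**(a)** The functions $\phi$ and $r$ vanish on $Q$, and $B_j(r,\phi)\le\tau$.

**(b)** $B_j(r,\psi)=0$ whenever $\psi$ belongs to the set $\Psi$ of this or an earlier stage, or is the function $\phi$ of an earlier stage.

**(c)** If $H:\mathcal X\to[-1,1]$ satisfies $\langle r-H,g_j\rangle\le e$ and $B_j(H,\psi)\le e$ for all $\psi\in\Psi$, then $B_j(H,\phi)>e$.

**Lemma 3.** *Let $k=\lfloor1/(432\tau^2)\rfloor$. Given a schedule with $K$ stages and a learner as in Theorem 2, there are $D$, secret indices, and an auditor who makes $Kk$ valid complaints with probability at least $1/2$.*

*Proof.* We describe a plan for $T=Kk$ rounds. The auditor follows it, and stops if a planned complaint is invalid. When $H$ is deployed during stage $(j,\Psi,\phi,r)$, the plan is as follows.

1. If $B_j(H,\psi)>e$ for some $\psi\in\Psi$, name a copy of $\psi$.
2. Otherwise, if $\langle r-H,g_j\rangle>e$, submit the rival $r+c$ defined below.
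3. Otherwise $B_j(H,\phi)>e$ by (c), and the auditor names a copy of $\phi$. After $k$ moves of this third kind, the next stage begins.

To name a copy, the auditor takes the least index $i$, never used before, with $B_j(H,\sigma_i)>e$. One exists by (6). It submits the test of that group whose bias in (5) is largest when $g$ is replaced by $g_j$. This value exceeds $10\epsilon/8$. The stages cannot run out before round $T$.

*The rival.* Relabel the copies named by the third move in the current stage as $\sigma_1,\dots,\sigma_l$, where $l<k$. If $l=0$, take $c=0$. Otherwise let $\mu=\mathrm{sign}(\sigma_1+\dots+\sigma_l)$, with $\mathrm{sign}(0)=0$.

On $Q$, these copies are independent uniform signs. Hölder's inequality with the second and fourth moments gives

$$\lambda:=\mathbb E[\mu\sigma_i\mid Q]=\tfrac1l\,\mathbb E\big[\,|\sigma_1+\dots+\sigma_l|\ \big|\ Q\big]\ge(3l)^{-1/2}.$$

Define

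$$c=-\frac6\lambda\big(\langle r,\phi\rangle+s\,\langle r,\phi g_j\rangle\big)\,\mu\,1_Q,$$

omitting the second term for statistical parity. By (a), $|c|\le12\tau\sqrt{3k}\le1$, and $r$ and $c$ have disjoint supports. So $r+c$ represents a classifier.

We have $\langle c,\sigma_i\rangle=-\langle r,\phi\rangle=-\langle r,\sigma_i\rangle$. For equalized odds, since $g=s$ on $Q$, we also have $\langle c,\sigma_ig\rangle=-\langle r,\sigma_ig\rangle$. Thus $r+c$ has zero bias on all tests of $\sigma_1,\dots,\sigma_l$.

Any other named group is a copy of a function $\psi$ covered by (b). Its coordinate $u_i$ does not appear in $r+c$ or in $g$, so its sign function may be replaced by $\psi$ in (5). The function $c$ has mean zero given the coordinates other than the $u$'s, so it contributes nothing. By (b), the rival has zero bias on this group too. For the same reason, $\langle r+c,g\rangle=\langle r,g_j\rangle$.

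*Validity.* It follows that a planned complaint is valid provided

$$|\langle F,g-g_j\rangle|\le\epsilon,\tag{7}$$

where $F=H\sigma$ if the group $\sigma$ is named and $F=H$ if a rival is submitted. This is automatic when $m=0$.

For $m\ge1$, draw the secret indices independently and uniformly, and draw the learner's $N$ examples in advance. First suppose that their labels are replaced by independent fair coins. Fix a round and an index $a\le m$. Condition on the examples, the learner's randomness, and $I_1,\dots,I_{a-1}$. These determine whether the round has depth $j<a$ and, if so, they determine $F$. The index $I_a$ is still uniform.

The $D$ possible functions $sd_a1_A$ are orthogonal and have norm at most $1$. By Bessel's and Markov's inequalities,

$$\Pr\big[\,j<a\text{ and }|\langle F,sd_a1_A\rangle|>\epsilon/m\,\big]\le\frac{m^2}{D\epsilon^2}.$$

The true joint law has density at most $2^N$ with respect to the law with fair-coin labels. Since $g-g_j=\sum_{a>j}sd_a1_A$, the probability that (7) fails in some round is at most $2^NTm^3/(D\epsilon^2)$. This is below $1/2$ for large $D$. Averaging over the secret indices gives a fixed choice that works. ∎

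### B.3 Three Schedules

For a region $S\subseteq Q\cup R\cup A$, define the balanced function

$$\nu(S)=\begin{cases}s\,1_S&\text{for statistical parity},\\ 1_S-2p(S)\,1_O&\text{for equalized odds}.\end{cases}$$

For statistical parity we use it only with $S\subseteq Q\cup R$. In both cases,

$$B_j(H,\nu(S))\ge|\langle H,g_j1_S\rangle|.\tag{8}$$

**Schedule I: either criterion, $1/\tau$ stages.** Take $m=0$, so that $f=g$. Split $R$ into pieces $R_1,\dots,R_{1/\tau}$ of mass $\tau/6$. Write $R_{<i}$ for the union of the pieces before $R_i$, and similarly $R_{\ge i}$ and $R_{>i}$. Stage $i$ has depth $0$ and

$$\Psi=\{\nu(Q\cup R_{<i})\},\qquad\phi=\nu(R_i),\qquad r=s\,1_{R_{\ge i}}.$$

Condition (a) holds with $B_0(r,\phi)=\tau/6$. Condition (b) holds because $r$ vanishes on the supports of the functions involved. For (c), inequality (8) gives

$$B_0(H,\phi)\ge\langle H,g1_{R_i}\rangle\ge\big(p(R_{\ge i})-e\big)-e-p(R_{>i})=\tau/6-2e>e.$$

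**Schedule II: statistical parity, $m$ stages.** Take $m=\lfloor\Delta/(2\tau^2)\rfloor$. Stage $j$ has depth $j$ and

$$\Psi=\{g_{j-1}\},\qquad\phi=s\,d_j1_A,\qquad r=s\,w_j1_A.$$

The factor $s$ makes $g_{j-1}$ and $\phi$ balanced. Condition (b) holds because the functions involved do not depend on $w_j$. We have $\langle r,\phi\rangle=\langle r,g_j\rangle=\mathbb E|d_j|/6\in[\tau/12,\tau/6]$, which gives (a). Since $\phi=g_j-g_{j-1}$, the hypotheses of (c) imply $\langle H,\phi\rangle\ge\tau/12-2e>e$.

**Schedule III: equalized odds, $mL$ stages.** Take the same $m$, and put $\kappa=\tau/2$. Choose disjoint pieces $R_1,\dots,R_L\subseteq R$ of masses $p_\ell=100^\ell\tau$, where $L$ is the largest integer with $p_L\le1/100$. Then $L=\Theta(\log(1/\epsilon))$.

The stages are the pairs $(j,\ell)$ in lexicographic order. Stage $(j,\ell)$ has depth $j$ and

$$\Psi=\{\nu(Q\cup A),\ S_{j-1}1_A,\ \chi\},\qquad\chi=s\,1_A-\kappa\,\nu(R),\qquad\phi=d_j1_A-\frac\kappa{p_\ell}\,w_j1_{R_\ell}.$$

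All these functions have mean zero. Their products with $g$ also have mean zero, by the symmetry of $s$ and, for $\chi$, because $\mathbb ES_m=0$. So they are balanced.

Let $a=1/6-p(R_{<\ell})$ and $\theta=6\kappa a/\mathbb E|d_j|\le1$. Define

$$r=\theta\,w_j1_A+a\,w_j1_{R_{<\ell}}+s\,1_{R\setminus R_{<\ell}}.$$

Then $\langle r,d_j1_A\rangle=\kappa a$ and $\langle r,g_j\rangle=\langle r,s1_R\rangle=a$.

*Condition (a).* Both $r$ and $\phi$ vanish on $Q$. Also $\langle r,\phi\rangle=\kappa a\le\tau$ and $\langle r,\phi g_j\rangle=0$.

*Condition (b).* We check that $\langle r,\psi\rangle=\langle r,\psi g_j\rangle=0$ in each case.

- Let $\psi=\nu(Q\cup A)$ or $\psi=S_{i-1}1_A$ with $i\le j$. Only $A$ contributes. The first product vanishes by the symmetry of $w_j$, and the second by that of $s$.
- Let $\psi=\chi$. The first product vanishes because $rs$ has mean zero on $A$ and $r$ has mean zero on $R$. Since $\chi g_j=S_j1_A-\kappa s1_R$, the second equals $\kappa a-\kappa a=0$.
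- Let $\psi$ be the function $\phi$ of stage $(j,i)$ with $i<\ell$. The first product is $\kappa a-(\kappa/p_i)\,a\,p_i=0$. The second vanishes by the symmetry of $s$.
- Let $\psi$ be the function $\phi$ of stage $(j',i)$ with $j'<j$. On $A$, the products vanish by the symmetry of $w_j$ and of $s$ respectively. On $R_i$, both vanish by the symmetry of $w_{j'}$.

*Condition (c).* By (8) and the hypotheses on $H$, we have $\langle H,s1_R\rangle\ge a-2e$. Hence

$$\mathbb E\big[|H-s|\,1_R\big]=\tfrac16-\langle H,s1_R\rangle\le p(R_{<\ell})+2e\le p_\ell/90.$$

It follows that $\langle H,s1_R\rangle\ge1/7$. Since $\langle s,w_j1_{R_\ell}\rangle=0$, it also follows that $|\langle H,w_j1_{R_\ell}\rangle|\le p_\ell/90$.

The hypothesis for $\chi$ gives $\langle H,S_j1_A\rangle\ge\kappa/7-e$. The hypothesis for $S_{j-1}1_A$ then gives $\langle H,d_j1_A\rangle\ge\kappa/7-2e$. As $\kappa\ge100e$,

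$$\langle H,\phi\rangle\ge\kappa\big(\tfrac17-\tfrac1{90}\big)-2e>e.$$

**Completing the proof.** We have $k=\Theta(\epsilon^{-2})$. By Lemma 3, Schedule I forces $\Omega(\epsilon^{-3})$ complaints under either criterion. If $\Delta<2\tau^2$, this already dominates the second term in both bounds. Otherwise $m\ge\Delta/(4\tau^2)$, so Schedule II forces $\Omega(\Delta\epsilon^{-4})$ complaints and Schedule III forces $\Omega(\Delta\epsilon^{-4}\log(1/\epsilon))$. Taking the longer schedule for each criterion proves Theorem 2. ∎

## C Proof of Proposition 1

We always have $\Delta\le4$. As long as the estimates are accurate, Appendix A bounds the number of phases and the size of the record by polynomials in $1/\epsilon$. A phase tries at most $1/\delta+2$ levels, and each run makes at most $n$ steps. So the number of estimates is at most some $W$ that is polynomial in $1/\epsilon$.

Each estimate is the mean of a $[-1,1]$-valued function that is fixed before its sample is drawn. By Hoeffding's inequality, $\lceil2\delta^{-2}\ln(2W/\beta)\rceil$ instances give an error above $\delta$ with conditional probability at most $\beta/W$. A union bound over the first $W$ estimates proves the first claim.

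To evaluate $q$ or $h$ at an instance, replay the stored steps and corrections in order. There are polynomially many of them, which proves the second claim. ∎

## D Extension to Other Criteria

**Conditional covariance.** Let $s:\mathcal X\to[0,1]$ be a sensitive attribute or its posterior probability, and let $X_1,\dots,X_K$ be any partition of $\mathcal X$. The functions

$$z=\sum_k\pm\big(s-\mathbb E[s\mid X_k]\big)1_{X_k}$$

are label-free tests. The largest bias among them is $\sum_kp(X_k)\,|\mathrm{Cov}(h,s\mid X_k)|$, which is the quantity in the impossibility result of Alabdulmohsin and Lucic (2021). Theorem 1 therefore gives $O(\epsilon^{-3}+\Delta\epsilon^{-4})$ complaints for this criterion, even if every complaint brings a new attribute and a new partition.

**Checking complaints.** A referee with fresh labeled data can check a complaint only approximately, and this is enough. Suppose that every accepted bias complaint has true bias above $\alpha+\epsilon$. Suppose also that every accepted rival has true bias at most $\alpha+\epsilon/2$ on the record and lowers the error by more than $\epsilon/2$. These complaints are valid for the parameters $(\alpha+\epsilon/2,\ \epsilon/2)$, so Theorem 1 applies to Algorithm 1 run with those parameters.
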